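\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\bias}{\operatorname{bias}}
\newcommand{\Ph}{\operatorname{Ph}}
\newcommand{\nint}[1]{\left\langle #1\right\rangle}

\title{Calibration Distance Beyond the Integrality Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well the deterministic calibration distance $C$ of a binary
unit-weight sequence can be approximated in polynomial time from its
compressed description. For $T$ samples with $m$ distinct $\ell$-bit forecasts
and binary-encoded multiplicities, a randomized algorithm finds an exactly
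calibrated repair of cost at most $(1+\eps)C$ in time
\[
 m\,(\ell+\eps^{-1}\log T)^{O(1)}.
\]
The fastest previous method with a multiplicative guarantee was an exact
algorithm taking time $O(T^4)$. In contrast, estimating $C$ within additive
error $m^{1-\zeta}$ is NP-hard for every $\zeta>0$. Thus the additive error
$m$ attained through the fractional relaxation $L$ has the optimal exponent
among all polynomial-time algorithms, unless $\mathrm P=\mathrm{NP}$. We also
show that on every input, up to a factor $O(\log T)$, $C$ equals $L$ plus an
explicit sum over Farey fractions that does not involve the outcomes.
\end{abstract}

\section{Introduction}

Must a fast algorithm for calibration distance pay the integrality gap? Fix
$T$ binary outcomes and $T$ forecasts taking $m$ distinct values. The
calibration distance $C$ is the least total change that makes the forecasts
exactly calibrated. Its relaxation $L$ lets a sample be divided among several
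new forecasts. Existing fast algorithms work with $L$.

\citet{wy} proved that $C-L\leq\min\{m,41T^{1/3}\}$ and that each of the two
orders is attained. For inputs whose multiplicities are written in binary,
they compute a repair of cost at most $L+m+\eta$ in time polynomial in the
input length and $\log(1/\eta)$. Their lower bounds limit methods that compare
a repair with $L$. They do not limit other algorithms, and the authors point
out that known hardness results do not cover their input model. Moreover,
$C/L$ is unbounded already for four samples \citep[Proposition~9]{qz}, so $L$
gives no multiplicative estimate of $C$.

We settle both multiplicative and additive approximability in this model.
First, $C$ has a fully polynomial randomized approximation scheme whose
running time is nearly linear in $m$ and polylogarithmic in $T$. In
particular, it is nearly linear on explicitly listed sequences. To our
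knowledge, no finite approximation ratio was previously achievable faster than
by the exact $O(T^4)$ algorithm of \citet{qiao}. That running time can be
exponential in the compressed input length.

Second, computing $C$ from a compressed input is NP-hard, even with additive
error $m^{1-\zeta}$. Hence no stronger relaxation or other efficient method
improves the exponent in the guarantee of \citet{wy}, unless
$\mathrm P=\mathrm{NP}$.

Third, we identify what $L$ misses on each individual input. There is an
explicit quantity $A(p)$, depending only on the forecasts, such that
\[
 \max\left\{L,\frac{A(p)}{1+2\ln T}\right\}\leq C\leq43L+42A(p).
\]

All three proofs use one repair lemma. It takes integer group counts that may
be negative and miscalibrated, and converts them into a true repair at a cost
proportional to the violations. There is no additive charge per group. The
algorithm can therefore replace the counts in each interval of a random
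hierarchy by a nearby lattice point, and correct all inconsistencies at the
end. The hardness proof builds a chain of groups near $1/2$ with a
one-parameter family of almost optimal fractional repairs. Choosing the member
that is cheapest to round is a problem of simultaneous Diophantine
approximation.

\subsection{Related Work}
\citet{bghn} introduced distance to calibration and showed that the lower
distance is within a factor two of the smooth calibration error; see also
\citet{gstt}. \citet{qz} defined the sequence versions used here.
\citet{hjty} estimate the normalized lower distance, to fixed additive
accuracy, in nearly linear time. The $\Omega(\sqrt T)$ bound of \citet{jg}
concerns online forecasting and has no bearing on computation for a fixed
sequence.

Besides the exact algorithm, \citet{qiao} proves NP-hardness when masses are
nonuniform or labels are noisy, and gives an approximation scheme for general
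distributions. The atoms there are indivisible. In our hardness result every
sample has unit weight and a deterministic label, and identical samples may be
sent to different destinations.

Several ingredients are borrowed. Lemma~\ref{lem:mass} is a signed variant of
the label-transport lemma of \citet{wy}, and we restore the total label count
as they do. Dynamic programming over a randomly shifted hierarchy with portals
is due to \citet{arora}. Hardness of simultaneous Diophantine approximation
goes back to \citet{lagarias}; our version adapts the exact-cover reduction of
\citet{abss}. The tent functions defining $A(p)$ are the Schauder hats of
many-valued logic \citep{mundici}.

\section{Model and Main Results}

An input is a pair $x\in\{0,1\}^T$, $p\in[0,1]^T$ with $T\geq2$. We write
$\nint u$ for the distance from $u$ to the nearest integer, and $\mathcal F_T$
for the fractions in $[0,1]$ with denominator at most $T$. Constants in
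$O(\cdot)$ are absolute.

\begin{definition}[Repairs]
A repair is a vector $q\in[0,1]^T$ such that every nonempty group
$\{t:q_t=\alpha\}$ has label mean $\alpha$. Its cost is $\sum_t|p_t-q_t|$, and
$C$ is the minimum cost. A fractional repair divides each sample among
finitely many destinations, so that the mass arriving at $\alpha$ has label
mean $\alpha$. The infimum of the corresponding costs is $L$.
\end{definition}

A \emph{compressed input} lists $m$ distinct rational forecasts of at most
$\ell$ bits each. For each forecast it gives, in binary, the number of samples
of either label. A \emph{compact repair} lists how many samples of each
forecast and label go to each destination.

\begin{theorem}[Nearly linear approximation scheme]\label{thm:scheme}
There is a randomized algorithm that, given a compressed input and
$\eps\in(0,1]$, uses $m(\ell+\eps^{-1}\log T)^{O(1)}$ bit operations and
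returns a compact repair. The repair is always exactly calibrated. With
probability at least $1/2$, its cost is at most $(1+\eps)C$.
\end{theorem}

\begin{theorem}[Additive hardness]\label{thm:hard}
For every fixed $\zeta\in(0,1)$, it is NP-hard to estimate $C$ within additive
error $m^{1-\zeta}$ on compressed inputs. It is also NP-hard to estimate $C-L$
within any constant factor.
\end{theorem}

Every reduced fraction $r=a/b\in(0,1)$ is the mediant of its Stern--Brocot
parents $r^-=a^-/b^-<r<r^+=a^+/b^+$. Define
\[
 s_r(q)=\max\bigl\{0,\min\{b^-q-a^-,\ a^+-b^+q\}\bigr\}.
\]
This tent is supported on $[r^-,r^+]$ and has height $1/b$ at $r$. Put
\[
 A(p)=\sum_{r=a/b\in\mathcal F_T\cap(0,1)}\frac1b\nint{\sum_ts_r(p_t)}
      +\sum_t\operatorname{dist}(p_t,\mathcal F_T).
\]

\begin{theorem}[Comparison on every input]\label{thm:formula}
Every input satisfies $A(p)\leq(1+2\ln T)C$ and $L\leq C\leq43L+42A(p)$.
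\end{theorem}

Section~\ref{sec:repair} proves the repair lemma. The three theorems are
proved in Sections~\ref{sec:scheme}, \ref{sec:hard} and~\ref{sec:formula},
which are independent of one another.

\section{A Signed-to-Deterministic Repair}\label{sec:repair}

A vector $V=(V_0,V_1)$ records amounts of the two labels. Its mass is
$\bar V=V_0+V_1$, its norm is $|V|=|V_0|+|V_1|$, and its bias at $q$ is
\[
 \tau_q(V)=V_1-q\bar V.
\]
Let $n=(n_0,n_1)$ be the label counts of the input.

A \emph{profile} is a right-continuous step function $X:\R\to\R^2$ with
finitely many jumps $\Delta X(q)$, equal to $0$ on $(-\infty,0)$ and to $n$ on
$[1,\infty)$. It is \emph{integral} if its values lie in $\Z^2$, and
\emph{monotone} if both coordinates are nondecreasing. Write
\[
 \bias(X)=\sum_q|\tau_q(\Delta X(q))|,\qquad \|f\|=\int_\R|f(q)|\,dq.
\]
The input has the profile $P_y(q)=|\{t:x_t=y,\ p_t\leq q\}|$.

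Counting destinations in place of forecasts turns a fractional repair into a
monotone profile $X$ of bias zero, and $\|X-P\|$ is at most its cost. This
profile is integral if the repair is deterministic. Conversely, let $X$ be
integral and monotone with bias zero. Matching samples to destinations in
increasing order, separately for each label, gives a repair of cost exactly
$\|X-P\|$. Thus $C$ is the minimum of $\|X-P\|$ over such profiles.

\begin{lemma}[Mass controls both labels]\label{lem:mass}
Any two profiles satisfy
$\|X-Y\|\leq3\|\bar X-\bar Y\|+2\bias(X)+2\bias(Y)$.
\end{lemma}
\begin{proof}
Put $D=X-Y$. For $q\in[0,1]$, summation by parts gives
\begin{equation}\label{eq:parts}
 D_1(q)=q\bar D(q)+u(q),\qquad
 u(q)=\sum_{r\leq q}\tau_r(\Delta D(r))-\int_0^q\bar D.
\end{equation}
Hence $D_0=(1-q)\bar D-u$ and $|D|\leq|\bar D|+2|u|$. Integrate this, using
$|u|\leq\bias(X)+\bias(Y)+\|\bar D\|$.
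\end{proof}

\begin{lemma}[Signed repair]\label{lem:repair}
Let $X$ be an integral profile and $Y$ a monotone profile. There is a repair
of cost at most
\[
 \|Y-P\|+7\|X-Y\|+5\bias(X).
\]
A compact repair with this bound can be found using a number of arithmetic
operations nearly linear in the number of jumps of $X$, $Y$ and $P$.
\end{lemma}
\begin{proof}
Put $\delta=\|X-Y\|$ and $\beta=\bias(X)$. Let $N$ minimize $\|N-\bar X\|$
among nondecreasing step functions from $0$ to $T$ that jump only where $X$ or
$Y$ does. Since $\bar Y$ is a candidate, $\|N-\bar X\|\leq\delta$. Finding $N$
is weighted $L_1$ isotonic regression, which takes nearly linear time
\citep{stout}. The end values are enforced by two extra data points of weight
two.

We may assume that every maximal interval on which $N$ is constant contains a
point where $N=\bar X$. This holds for the two unbounded intervals. On an
interval where it fails, the objective is locally affine in the common value,
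and therefore constant by optimality. Raise that value until it meets a value
of $\bar X$ on the interval or the next level of $N$. One sweep from left to
right establishes the property.

Choose one such point in each interval, $c_0<\dots<c_k$, with $c_0<0$ and
$c_k\geq1$. Let $a_j\in(c_{j-1},c_j]$ be the $j$th jump point of $N$, and write
\[
 X(c_j)-X(c_{j-1})=(N_j-o_j,\,o_j).
\]
Then $N_j$ is the size of that jump, so it is a positive integer. The $o_j$
are integers with sum $n_1$. Since $\bar X-N$ vanishes at $c_{j-1}$ and $c_j$,
summation by parts gives
\[
 o_j-a_jN_j=\sum_{c_{j-1}<q\leq c_j}\tau_q(\Delta X(q))
            -\int_{c_{j-1}}^{c_j}(\bar X-N).
\]
Consequently $\sum_j|o_j-a_jN_j|\leq\beta+\delta$.

Clip each $o_j$ to $[0,N_j]$, and let $\chi$ be the total change. Because
$a_jN_j\in[0,N_j]$, this decreases the last sum by exactly $\chi$. Because
$0\leq n_1\leq T$, further integer changes of total size at most $\chi$
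restore the sum $n_1$ within the same ranges. The resulting integers $o_j^*$
satisfy $\sum_j|o_j^*-a_jN_j|\leq\beta+\delta$.

Let $X^*$ place the counts $(N_j-o_j^*,o_j^*)$ at $o_j^*/N_j$ for each $j$.
This profile is integral and monotone with bias zero, and
$\|\bar X^*-N\|\leq\beta+\delta$. Lemma~\ref{lem:mass} gives
$\|X^*-X\|\leq3(\beta+2\delta)+2\beta$. The triangle inequality through $X$
and $Y$ now bounds $\|X^*-P\|$ as claimed.
\end{proof}

\section{A Nearly Linear Approximation Scheme}\label{sec:scheme}

\subsection{Preprocessing and the Random Tree}
Use continued fractions to move each forecast to a nearest point of
$\mathcal F_T$. All destinations of a repair lie in $\mathcal F_T$. If the
result is calibrated, it is therefore optimal, and we return it. Otherwise an
optimal repair moves some sample to a different point of $\mathcal F_T$.
Distinct points are at least $T^{-2}$ apart, so
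\begin{equation}\label{eq:small}
 C\geq\frac1{2T^2}.
\end{equation}

We may assume that $1/\eps$ is an integer. For a small rational constant
$c_*>0$, let $d$ be the least integer with $h:=2^{-d}\leq c_*\eps/T^3$, and
put $\eta=c_*\eps/d^2$. Round the original forecasts to multiples of $h$. This
changes the cost of each repair by at most $Th$. Until the last paragraph of
the section, $p$, $P$ and $C$ refer to the rounded input.

Draw $\xi$ uniformly from $\{0,\ldots,2^d-1\}$. The \emph{rank} $v(c)$ of a
grid point $c\in\{0,h,\ldots,1-h\}$ is the largest $j\leq d$ such that $2^j$
divides $c/h-\xi$. Build a binary tree of intervals with root $(-h,1]$. A node
$I=(l,r]$ is a leaf if $|I|=h$, or if every forecast is at distance at least
$|I|/\eta$ from $I$. Otherwise split it at its unique interior grid point $c$
of largest rank, into $I'=(l,c]$ and $I''=(c,r]$. We use this notation for
every node.

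\begin{lemma}[Tree bounds]\label{lem:tree}
The tree has depth at most $d+1$ and has $O(md/\eta)$ nodes. For each fixed
grid point $c$, the nodes having $c$ as an endpoint or split point have
expected total length $O(d^2h)$.
\end{lemma}
\begin{proof}
Ranks of split points strictly decrease along each branch, which bounds the
depth. A node split at $c$ has length at most $2^{v(c)+1}h$, since neither of
$c\pm2^{v(c)}h$ is interior to it. A split point of rank $j$ is therefore
within $2^{j+1}h(1+1/\eta)$ of a forecast. There are $O(m/\eta)$ such points
for each $j$.

A node with endpoint $c$ descends from the node split at $c$. There are $O(d)$
such nodes, each of length at most $2^{v(c)+1}h$. Finally,
$\mathbb E\,2^{v(c)}\leq d+1$.
\end{proof}

\subsection{Portals and Lattice Nets}
We discretize two things: the cumulative counts at an endpoint, and the counts
delivered into an interval.

\begin{lemma}[Monotone portals]\label{lem:portals}
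For $v\in\{0,\ldots,T\}$ there are explicit sets $\mathcal P(v)$ of
$O(d/\eta)$ integers, and a map $\rho(u,v)\in\mathcal P(v)$ defined for
$u\in\{0,\ldots,T\}$, with the following properties. The map is nondecreasing
in both arguments, its value lies between $u$ and $v$, and
$|\rho(u,v)-u|\leq\eta|u-v|$.
\end{lemma}
\begin{proof}
Let $\mathcal P(v)$ contain each $a\in\{0,\ldots,T\}$ such that, for some
$j\geq0$, $2^j$ divides $a$ and $|a-v|\leq2^{j+1}/\eta$. It contains $v$ and
has the stated size. Let $\rho(u,v)$ be its element between $u$ and $v$ that
is nearest to $u$.

Take the least $j\geq0$ with $|u-v|\leq2^{j+1}/\eta$. If $j=0$, then
$\rho(u,v)=u$. Otherwise $2^j<\eta|u-v|$, and the first multiple of $2^j$ on
the way from $u$ to $v$ belongs to $\mathcal P(v)$. This gives the error bound.

Monotonicity in $u$ is immediate. Let $v<v'$ and $a=\rho(u,v)$. If
$v\leq u\leq v'$, then $a\leq u\leq\rho(u,v')$. If $v'\leq u$, then either
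$a\leq v'$, or $v'<a\leq u$ and $a\in\mathcal P(v')$. Both alternatives give
$a\leq\rho(u,v')$. The case $u\leq v$ is symmetric.
\end{proof}

For a nonroot node $I=(l,r]$, let $w_I$ be the length of its parent. Define a
Euclidean norm and a center by
\[
 |V|_I^2=w_I^2\bar V^2+\tau_r(V)^2,\qquad
 W_I=\sum_{t:p_t\in I}(1-p_t,p_t).
\]
We have $|V|\leq|\bar V|+2|\tau_r(V)|$ and $w_I\leq2$. Hence, for every $q$ in
the parent of $I$,
\begin{equation}\label{eq:norms}
 w_I|V|\leq5|V|_I,\qquad|\tau_q(V)|\leq2|V|_I.
\end{equation}

\begin{lemma}[Relative lattice net]\label{lem:net}
One can compute, in time $(d/\eta)^{O(1)}$, a set $\mathcal N_I\subset\Z^2$
of size $O(d^2/\eta^2)$ with the following property. For each
$Z^\circ\in\Z^2$ with $|Z^\circ-W_I|_I\leq4T$, some $Z\in\mathcal N_I$
satisfies $|Z-Z^\circ|_I\leq\eta|Z^\circ-W_I|_I$.
\end{lemma}
\begin{proof}
Gauss reduction gives a basis $b_1,b_2$ of $\Z^2$ whose angle in this norm
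lies between $60$ and $120$ degrees. Thus, for real $i,j$,
\[
 \tfrac12\bigl(i^2|b_1|_I^2+j^2|b_2|_I^2\bigr)\leq|ib_1+jb_2|_I^2
 \leq\tfrac32\bigl(i^2|b_1|_I^2+j^2|b_2|_I^2\bigr).
\]
Nonzero lattice vectors have norm at least $h$, so the coordinates of
$Z^\circ-W_I$ in this basis are $O(T/h)$. For each coordinate $\alpha$ of
$W_I$, allow the values $\lceil\alpha\rceil+g$ and $\lfloor\alpha\rfloor-g$.
Here $g$ ranges over the nonnegative integers of size $O(T/h)$ with at most
$\lceil\log_2(4/\eta)\rceil$ significant bits. Truncation approximates each
coordinate of $Z^\circ$ within $\eta/2$ times its distance from $\alpha$. The
displayed inequalities lose a factor of at most $\sqrt3$.
\end{proof}

\subsection{The Dynamic Program}
A \emph{configuration} consists of two kinds of choices. Each endpoint $c$
receives a vector $Y_c\in\mathcal P(P_0(c))\times\mathcal P(P_1(c))$, and each
nonroot node receives a vector $Z_I\in\mathcal N_I$. We require $Y_{-h}=0$,
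$Y_1=n$, and $Y_l\leq Y_r$ coordinatewise at every leaf. At the root we set
$Z_I=n$. The penalty of a node is
\[
 \pi_I=\begin{cases}
 |\tau_r(Z_I)|,&I\text{ is a leaf},\\
 |I|\,|Z_{I'}-(Y_c-Y_l)|+|\tau_r(Z_I-Z_{I'}-Z_{I''})|,&\text{otherwise},
 \end{cases}
\]
and the objective is
\[
 \Phi=\sum_{\text{leaves }I}|I|\,|Y_l-P(l)|+7\sum_I\pi_I.
\]
A subtree interacts with the rest of the tree only through $(Y_l,Y_r,Z_I)$.
Dynamic programming therefore finds a minimizing configuration with
$O((d/\eta)^6)$ table entries per node.

\begin{lemma}[Soundness]\label{lem:sound}
Every configuration yields a repair of cost at most $\Phi$.
\end{lemma}
\begin{proof}
Set $X_{-h}=0$ and $X_1=n$. Working down the tree, set $X_c=X_l+Z_{I'}$ at
each split. Let $X$ and $Y$ be the profiles equal to $X_l$ and $Y_l$ on
$[l,r)$ for each leaf. Then $X$ is integral and $Y$ is monotone. No leaf has a
forecast in its interior, so the first sum in $\Phi$ is $\|Y-P\|$.

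At a split, $X_c-Y_c=X_l-Y_l+Z_{I'}-(Y_c-Y_l)$. The new error is inherited only
on $[c,r)$. Hence
\[
 \|X-Y\|\leq\sum_{\text{internal }I}|I|\,|Z_{I'}-(Y_c-Y_l)|.
\]
Next put $E_I=X_r-X_l-Z_I$. This vanishes at the root and at every left child,
while $E_{I''}=E_I+Z_I-Z_{I'}-Z_{I''}$. Each mismatch $Z_I-Z_{I'}-Z_{I''}$
thus enters exactly one jump of $X$, the one at the right endpoint of $I$.
Therefore $\|X-Y\|+\bias(X)\leq\sum_I\pi_I$. Apply Lemma~\ref{lem:repair}.
\end{proof}

\begin{lemma}[Completeness]\label{lem:complete}
The optimum satisfies $\mathbb E_\xi\min\Phi\leq C+O(\eta d^2C+Th)$.
\end{lemma}
\begin{proof}
Fix an optimal repair $q$ before drawing $\xi$. Let $X^\circ$ be its profile,
and put
\[
 D=X^\circ-P,\qquad Z_I^\circ=X^\circ(r)-X^\circ(l),\qquad
 a_I=w_I\bigl(|D(l)|+|D(r)|\bigr)+\int_I|D|,
\]
with $a_I=0$ at the root. The vector $Z_I^\circ-W_I$ has mass
$\bar D(r)-\bar D(l)$. Its bias at $r$ is
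\[
 \sum_{q_t\in I}(q_t-r)-\sum_{p_t\in I}(p_t-r)=|I|\,\bar D(l)-\int_I\bar D.
\]
Thus $|Z_I^\circ-W_I|_I\leq\min\{2a_I,4T\}$ at every nonroot node. By
Lemma~\ref{lem:net}, we can choose $Z_I$ with
$|Z_I-Z_I^\circ|_I\leq2\eta a_I$. Choose $Y_c=\rho(X^\circ(c),P(c))$
coordinatewise. By Lemma~\ref{lem:portals}, these choices form a
configuration.

Let $S$ be the total distance travelled when each $q_t$ is moved to the right
endpoint of its leaf. The stopping rule gives $S\leq\eta C+Th$. Since
$|Y_l-P(l)|\leq|D(l)|$, the first sum in $\Phi$ is at most the distance from
$P$ to this moved profile, which is at most $C+S$.

The exact counts satisfy
\[
 Z^\circ_{I'}=X^\circ(c)-X^\circ(l),\qquad
 Z_I^\circ=Z_{I'}^\circ+Z_{I''}^\circ,\qquad
 \sum_{\text{leaves}}|\tau_r(Z_I^\circ)|=S.
\]
All other contributions to the penalties come from rounding. By
\eqref{eq:norms} and $|Y_c-X^\circ(c)|\leq\eta|D(c)|$,
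\[
 \sum_I\pi_I\leq S+O(\eta)\sum_Ia_I.
\]

The total variation of $D$ is at most $2T$, so $h\sum_c|D(c)|\leq C+2Th$,
where the sum is over all grid points. Also $D(-h)=D(1)=0$.
Lemma~\ref{lem:tree} now gives $\mathbb E\sum_Ia_I=O(d^2(C+Th))$. Combining
these bounds and using $\eta d^2\leq1$ proves the lemma.
\end{proof}

We return the repair obtained from a minimizing configuration. By
Lemma~\ref{lem:sound}, $\min\Phi-C$ is nonnegative, so Markov's inequality
applies to Lemma~\ref{lem:complete}. Passing back to the original forecasts,
with probability at least $1/2$ the cost is at most
$C+O(c_*\eps)(C+T^{-2})$. By \eqref{eq:small}, this is at most $(1+\eps)C$
for small $c_*$. After preprocessing, all numbers have $d^{O(1)}$ bits, and
the values $P(c)$ and $W_I$ come from prefix sums. The work is
$(d/\eta)^{O(1)}$ for each of $O(md/\eta)$ nodes. This proves
Theorem~\ref{thm:scheme}.

\section{Hardness of Additive Approximation}\label{sec:hard}

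We reduce from the following problem, whose hardness is proved in
Appendix~\ref{app:phase}.

\begin{lemma}[Separated phases]\label{lem:phase}
Fix an integer $K>16$ and $\zeta\in(0,1)$. An instance consists of an odd
integer $k$, positive integers $W$ and $J\geq k^{1-\zeta}$, rationals
$\gamma_1,\ldots,\gamma_k$, and rationals
$0<\omega_1<\dots<\omega_k\leq10^{-3}$ with $\omega_{i+1}\geq2\omega_i$. Put
\[
 \Ph(\theta)=\sum_{i=1}^k\nint{\omega_i\theta-\gamma_i}.
\]
It is NP-hard to distinguish instances with $\Ph(\theta)\leq J/K$ for some
$\theta\in[0,W]$ from instances with $\Ph(\theta)\geq J/16$ for all
$\theta\in\R$. This remains true when $J$ must exceed any fixed constant.
\end{lemma}

\subsection{The Input and Its Potentials}
Put $y_i=i\bmod2$. Define vectors $U_i=(z_i,o_i)$ by $z_1=1/2$ and
$o_i-z_i=\omega_i$, requiring $U_i$ and $U_{i+1}$ to agree in the coordinate
of label $y_i$. Call that common coordinate $v_i$. The $z_i$ are nonincreasing
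and the $o_i$ are nondecreasing, so both lie within $\omega_i$ of $1/2$. Put
$r_i=o_i/(z_i+o_i)$. Then
\begin{equation}\label{eq:gaps}
 0.499\,\omega_i\leq r_i-\tfrac12\leq0.501\,\omega_i,\qquad
 r_{i+1}-r_i\geq\omega_{i+1}/5.
\end{equation}

For $2\leq i\leq k$, let $\hat\mu_i$ be the least number at least $W+3$ with
$\omega_i\hat\mu_i\equiv(-1)^{i+1}\gamma_i\pmod1$. Set $\mu_2=\hat\mu_2$.
Successively choose $\mu_{i+1}$ within $3$ of $\hat\mu_{i+1}$ so that
$(\mu_i+\mu_{i+1})v_i$ is an integer. Write
$\mu_i(\theta)=\mu_i+(-1)^i\theta$. For every real $\theta$,
\begin{equation}\label{eq:phases}
 \sum_{i=2}^{k-1}\nint{\omega_i\mu_i(\theta)}=\Ph(\theta)+O(1).
\end{equation}

Let $M=\lceil100\max_i(\mu_i+W)^2\rceil$ and
$a=o_k/(8r_1)\in[0.12,0.13]$. The input has $m=k+2$ distinct forecasts:
\[
\begin{array}{c|ccccc}
 \text{forecast}&a&r_1&r_i\ (1<i<k)&r_k&1\\ \hline
 \text{label}&0&1&y_i&1&0\\
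 \text{count}&3M&M&(\mu_i+\mu_{i+1})v_i&3M&M
\end{array}
\]
All these numbers have polynomial bit length.

We next define continuous potentials $\psi_0,\psi_1$ on $[0,1]$, with slack
$\sigma(q)=q\psi_1(q)-(1-q)\psi_0(q)$. At the points $r_i$, set
\[
 \psi_0(r_i)=\frac{o_k}{16z_i},\qquad\psi_1(r_i)=\frac{o_k}{16o_i}.
\]
These values lie in $[1/16,1.005/16]$, and $\sigma(r_i)=0$. Extend them as
follows.
\begin{enumerate}
\item On $[r_i,r_{i+1}]$, keep $\psi_{y_i}$ constant, and define the other
potential by $\sigma(q)=\frac1{16}\min\{q-r_i,r_{i+1}-q\}$. For odd and even
$i$, respectively,
\[
 \psi_0'=\frac{\psi_1-\sigma}{(1-q)^2}-\frac{\sigma'}{1-q},\qquad
 -\psi_1'=\frac{\psi_0+\sigma}{q^2}-\frac{\sigma'}q.
\]
Both expressions lie in $[1/10,1/2]$.
\item On $[0,r_1]$, put $\psi_0=ar_1-(a-q)_+$ and $\psi_1=a(1-r_1)+r_1-q$.
The slack is $(q-a)(r_1-q)$ for $q\geq a$, and $(a-q)(1-r_1)$ for $q\leq a$.
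\item On $[r_k,1]$, put $\psi_1=1/16$ and
$\psi_0=\max\{\psi_0(r_k),q-9/16\}$. The slack is
$\min\{(q-r_k)/(16(1-r_k)),\ (q-3/4)^2\}$.
\end{enumerate}
Thus $\sigma\geq0$, and the functions $\varphi_0=\psi_0$ and
$\varphi_1=-\psi_1$ have slopes in $[0,1]$.

Calibration gives $\sum_tq_t=\sum_tx_t$ and
$\sum_t\varphi_{x_t}(q_t)=-\sum_t\sigma(q_t)$. Using
$|p-q|=q-p+2(p-q)_+$, the cost of any repair is therefore $B+2E$, where
\begin{align}
 B&=\sum_t\bigl(x_t-p_t+2\varphi_{x_t}(p_t)\bigr),\notag\\
 E&=\sum_t\sigma(q_t)
   +\sum_t\bigl[(p_t-q_t)_+-\varphi_{x_t}(p_t)+\varphi_{x_t}(q_t)\bigr].
   \label{eq:excess}
\end{align}
The same identity holds for fractional repairs. The number $B$ is computable
in polynomial time. The bracket charges a sample $\varphi_{x_t}'$ per unit of
travel to the right and $1-\varphi_{x_t}'$ per unit of travel to the left. In
particular, $E\geq0$.

\subsection{The Excess Cost}
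\begin{lemma}[Small phases give a cheap repair]\label{lem:yes}
We have $B\leq L\leq B+2$. For every $\theta\in[0,W]$,
$C\leq B+O(\Ph(\theta)+1)$.
\end{lemma}
\begin{proof}
For $2\leq i\leq k$, send the amounts $\mu_i(\theta)U_i$ to $r_i$. Take label
$y_i$ from forecast $r_i$ and the other label from $r_{i-1}$. This exhausts
the samples at $r_2,\ldots,r_{k-1}$. It uses at most $\sqrt M/10$ of those at
each of $r_1$ and $r_k$.

The remaining samples at $a$ and $r_1$ have label mean between $a$ and $r_1$.
They can therefore be divided into calibrated fractional groups at these two
points. Send the remaining samples at $r_k$ and $1$ to their label mean $r^*$,
which satisfies $0\leq3/4-r^*\leq1/(100\sqrt M)$.

Every bracket in \eqref{eq:excess} vanishes. The slack vanishes at every
destination except $r^*$, where it contributes at most $4M(r^*-3/4)^2\leq1$.
This proves the bounds on $L$. Let $Y$ be the profile of this fractional
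repair.

Construct an integral profile $X$ with the same jump points, from left to
right, keeping $|\bar X-\bar Y|\leq1$. At $a$ and $r_1$, choose jumps with
absolute bias at most one. At $r_i$ for $i\geq2$, choose a jump $V$ for which
$V_1-V_0$ is an integer nearest to $\omega_i\mu_i(\theta)$. This fixes only
the parity of $\bar V$, so the mass condition can be met. Since
$\tau_q(V)=\frac12(V_1-V_0)-(q-\frac12)\bar V$, comparison with the jump of
$Y$ gives
\[
 |\tau_{r_i}(V)|\leq\tfrac12\nint{\omega_i\mu_i(\theta)}+2(r_i-\tfrac12).
\]
The last jump is determined by $X(1)=n$. By \eqref{eq:parts} at $q=1$, the
signed biases sum to $\int(\bar X-\bar Y)$. The last absolute bias is thus at
most one plus the sum of the others. By \eqref{eq:phases},
$\bias(X)=O(\Ph(\theta)+1)$. Lemmas~\ref{lem:mass} and~\ref{lem:repair} finish
the proof.
\end{proof}

\begin{lemma}[A cheap repair gives small phases]\label{lem:no}
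Some real $\theta$ satisfies $\Ph(\theta)=O(C-B+1)$.
\end{lemma}
\begin{proof}
Take an optimal repair, with profile $X$ and $E=(C-B)/2$. Put $D=X-P$. In
\eqref{eq:excess}, a sample of label $1-y_i$ pays at least $1/10$ per unit of
travel inside $[r_i,r_{i+1}]$, in either direction. Hence
\[
 \sum_{i<k}\int_{r_i}^{r_{i+1}}|D_{1-y_i}|\leq10E.
\]
Choose $c_i$ in the middle third of this interval to minimize $|D_{1-y_i}|$,
and put $d_i=D_{1-y_i}(c_i)$. By \eqref{eq:gaps},
\begin{equation}\label{eq:pins}
 \sum_{i<k}\omega_{i+1}|d_i|\leq150E.
\end{equation}

For $2\leq i<k$, every $q\in(c_{i-1},c_i]$ satisfies
$|q-r_i|\leq32\sigma(q)$. Choosing $\lambda_i$ to match the mass, we get
\[
 X(c_i)-X(c_{i-1})=\lambda_iU_i+e_i,\qquad\sum_i|e_i|\leq64E.
\]
The difference of the two coordinates on the left is an integer. Therefore
\begin{equation}\label{eq:integer}
 \sum_{i=2}^{k-1}\nint{\omega_i\lambda_i}\leq64E.
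\end{equation}

For $2\leq i\leq k-2$, the only samples of label $y_i$ with forecast in
$(c_{i-1},c_{i+1}]$ are those at $r_i$. Since $1-y_{i\pm1}=y_i$, counting this
label gives
\[
 (\lambda_i+\lambda_{i+1})v_i
 =(\mu_i+\mu_{i+1})v_i+d_{i+1}-d_{i-1}+O(|e_i|+|e_{i+1}|).
\]
Put $\lambda_i'=\lambda_i-2d_i+2d_{i-1}$. Using $1/v_i=2+O(\omega_i)$ and
\eqref{eq:pins}, we obtain
\[
 \sum_{i=2}^{k-2}|\lambda_i'+\lambda_{i+1}'-\mu_i-\mu_{i+1}|=O(E).
\]
With $\theta=\lambda_2'-\mu_2$, alternating summation shows that
$|\lambda_i'-\mu_i(\theta)|=O(E)$ for $2\leq i<k$. Now $\sum_i\omega_i\leq1$,
and \eqref{eq:pins} gives $\sum_i\omega_i|\lambda_i-\lambda_i'|=O(E)$.
Consequently
\[
 \sum_{i=2}^{k-1}\omega_i|\lambda_i-\mu_i(\theta)|=O(E).
\]
Combine this with \eqref{eq:integer} and \eqref{eq:phases}.
\end{proof}

Apply Lemma~\ref{lem:phase} with $\zeta/2$ in place of $\zeta$. In its first
case, Lemma~\ref{lem:yes} gives $C-B=O(J/K+1)$. In its second case,
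Lemma~\ref{lem:no} gives $C-B=\Omega(J)$ for large $J$. The implied constants
do not depend on $K$. For large fixed $K$, the two cases are therefore
separated by $\Omega(J)$. This exceeds $2m^{1-\zeta}$ for large $J$, since
$J\geq(m-2)^{1-\zeta/2}$. As $B\leq L\leq B+2$, the values of $C-L$ in the two
cases differ by a factor $\Omega(K)$. This proves Theorem~\ref{thm:hard}.

\section{An Arithmetic Comparison on Every Input}\label{sec:formula}

We prove Theorem~\ref{thm:formula}. Throughout, $r=a/b$ ranges over
$\mathcal F_T\cap(0,1)$.

\subsection{The Lower Bound}
Every affine piece of $s_r$ has integer coefficients. A calibrated group with
$N$ samples and $o$ ones therefore has $Ns_r(o/N)\in\Z$. Thus every repair $q$
satisfies $\sum_ts_r(q_t)\in\Z$ and $q_t\in\mathcal F_T$, and so
\[
 A(p)\leq\sum_t\Bigl(|p_t-q_t|+\sum_r\frac{|s_r(p_t)-s_r(q_t)|}b\Bigr).
\]
It suffices to show that $\sum_r|s_r'(z)|/b\leq2\ln T$ at each irrational
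$z\in(0,1)$.

The contributing fractions are the mediants of the nested Stern--Brocot
intervals containing $z$. One step keeps an endpoint with denominator $u$ and
replaces the other denominator $v$ by $b=u+v$. Its contribution is
\[
 \frac u{u+v}\leq\ln\frac{u(u+v)}{uv}.
\]
The product of the endpoint denominators starts at one and stays at most
$T^2$. The sum therefore telescopes to at most $2\ln T$.

\subsection{The Upper Bound}
Split each forecast between its neighbors in $\mathcal F_T$, preserving its
mean, and call the resulting measure $\nu$. This moves mass a total distance
of at most $2\sum_t\operatorname{dist}(p_t,\mathcal F_T)$. Each $s_r$ is
affine between neighbors, so $\int s_r\,d\nu=\sum_ts_r(p_t)$.

Define the signed measures
\[
 \kappa_r=b\,\delta_r-b^-\delta_{r^-}-b^+\delta_{r^+}.
\]
Each has zero mass and zero first moment, and its cumulative function has norm
$2/b$. Moreover, $\int s_{r'}\,d\kappa_r$ is one if $r'=r$ and zero otherwise.
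Indeed, if $r'$ is a proper descendant of $r$, then $s_{r'}$ vanishes at all
three atoms. For every other $r'\neq r$, it is affine on $[r^-,r^+]$. By
counting dimensions, $\delta_0$, $\delta_1$ and the $\kappa_r$ form a basis
for the signed measures on $\mathcal F_T$, and
\[
 \nu=\Bigl(\sum_t(1-p_t)\Bigr)\delta_0+\Bigl(\sum_tp_t\Bigr)\delta_1
     +\sum_r\Bigl(\sum_ts_r(p_t)\Bigr)\kappa_r.
\]

Replace the first two coefficients by $n_0$ and $n_1$, and each other
coefficient by a nearest integer. In the resulting signed measure $\mu$, the
mass at each fraction is a multiple of its denominator. Hence
\[
 X(q)=\int_{[0,q]}(1-z,z)\,d\mu(z)
\]
is an integral profile with bias zero. Since $|\sum_tp_t-n_1|\leq L$, we have
$\|\bar X-\bar P\|\leq L+2A(p)$.

Let $Y$ be the profile of a fractional repair of cost $F$.
Lemma~\ref{lem:mass} gives $\|X-Y\|\leq3(F+L+2A(p))$, and
Lemma~\ref{lem:repair} gives
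\[
 C\leq F+21\bigl(F+L+2A(p)\bigr).
\]
Letting $F$ decrease to $L$ proves Theorem~\ref{thm:formula}.

\section{Discussion and Limitations}

The integrality gap does not obstruct relative accuracy, which is attainable
in nearly linear time even when $L$ is far below $C$. On compressed inputs it
does mark the limit of additive accuracy, up to an arbitrarily small loss in
the exponent of $m$. The two conclusions are compatible because the hard
inputs have very large $C$.

The hardness proof uses exponentially large multiplicities. For explicitly
listed sequences, exact computation takes polynomial time, and we do not
improve its $O(T^4)$ bound. Our scheme is randomized, and the degree of its
dependence on $\eps^{-1}\log T$ is large, so we make no claim of practical
speed. We also leave open whether an equally explicit quantity determines $C$
within a constant factor on every input.

\appendix
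\section{Hardness of Separated Phases}\label{app:phase}

We prove Lemma~\ref{lem:phase} from the following result of \citet{bglr}, in
the form used by \citet{abss}. Fix $K>1$. Given subsets $S_1,\ldots,S_r$ of a
finite universe and an integer $s\geq1$, it is NP-hard to distinguish the case
in which $s$ of the sets partition the universe from the case in which every
cover uses at least $Ks$ sets. We may assume $s\leq r$.

\paragraph{Several real variables.}
Put $Q=4Ks$. With $e$ ranging over the universe, define on $\R^r$
\[
 \Psi(z)=\sum_j\nint{z_j}+\sum_j\nint{Qz_j}
        +Ks\sum_e\nint{\sum_{j:e\in S_j}z_j-\frac1Q}.
\]
In the first case, the indicator vector of the partition divided by $Q$ gives
$\Psi=1/(4K)$.

In the second case, $\Psi\geq1/16$ everywhere. Suppose otherwise. The second
sum gives integers $k_j$ with $\sum_j|z_j-k_j/Q|<1/(16Q)$. Each distance in
the third sum is below $1/(4Q)$, so $\sum_{j:e\in S_j}k_j\equiv1\pmod Q$ for
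every $e$. The sets with $k_j\not\equiv0\pmod Q$ therefore form a cover. Each
has $\nint{z_j}\geq1/(2Q)$, so the first sum is at least $1/8$, a
contradiction.

\paragraph{One integer variable.}
Choose an integer $R$ of polynomial size such that changing every coordinate
by at most $1/R$ changes $\Psi$ by at most $1/(4K)$. Put $\Pi=R^r$. Write the
weight $Ks$ as repetition of terms. For integers $u$ we then have
\[
 \Psi(u/R,\ldots,u/R^r)=\sum_{i=1}^N\nint{\alpha_iu-\beta_i},
\]
where $N$ is polynomial, the $\beta_i$ are rational, and
$\alpha_i\in[0,1)\cap\Pi^{-1}\Z$. By choosing the base-$R$ digits of
$u\in[0,\Pi)$, we can approximate any $z$ modulo one, within $1/R$ in every
coordinate. The minimum over $u$ is thus at most $1/(2K)$ in the first case.
It is at least $1/16$ in the second.

\paragraph{Separated frequencies.}
For real $\theta$, put
\[
 \Theta(\theta)=\sum_{i=0}^N\nint{8^i\theta}
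   +\sum_{i=1}^N\nint{(2\cdot8^{i-1}+\alpha_i)\theta-\beta_i}.
\]
The sorted frequencies run from $1$ to $8^N$, with consecutive ratios at least
two. The function has period $\Pi$ and Lipschitz constant at most
$2\cdot8^N$. At integers it equals the preceding sum.

Suppose $\Theta(\theta)<1/16$, and write $\theta=u+\xi$ with $u$ a nearest
integer. Induction on $i$ gives $\nint{8^i\theta}=8^i|\xi|$ for $i\leq N$.
Replacing $\theta$ by $u$ removes the first sum and increases term $i$ of the
second by at most $8^i|\xi|$. Hence $\Theta(u)\leq\Theta(\theta)$. In the
second case, therefore, $\Theta\geq1/16$ on all of $\R$.

\paragraph{Repetition.}
Choose an odd $J\geq(2N+1)^{1/\zeta}$ of polynomial size, larger than any
prescribed constant. Set
\[
 G=1000K8^N\Pi,\qquad W=G^{J+1},\qquad
 \Ph(\theta)=\sum_{j=1}^J\Theta(\theta/G^j).
\]
The number of terms is $k=J(2N+1)$, which is odd and satisfies
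$J\geq k^{1-\zeta}$. The frequencies are at most $10^{-3}$, have consecutive
ratios at least two, and have polynomial bit length. In the second case,
$\Ph\geq J/16$ everywhere.

In the first case, take an integer $u\in[0,\Pi)$ with $\Theta(u)\leq1/(2K)$,
and put $\theta=u\sum_{j=1}^JG^j\leq W$. Modulo $\Pi$, each $\theta/G^j$ is
within $2\Pi/G$ of $u$. Each of the $J$ summands is therefore at most $1/K$.
This proves Lemma~\ref{lem:phase}.

\end{document}
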